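# Sound and Correlated Sampling in GLIME: Elliptical Moments and Gaussian Rigidity

Claude

*Autonomous unpublished manuscript*

## Abstract

GLIME explains a prediction by linear regression on perturbed inputs. It leaves the perturbation distribution to the user, who may wish to correlate the features. We ask which distributions are *sound*, meaning that a feature the model never reads always receives attribution zero. Product distributions and elliptical distributions are sound. We prove converses in two settings.

First, consider a sound distribution with finite moments of order $n$. Its moments up to order $n$ are those of an elliptical distribution in either of two cases: its inverse covariance has the nearest-neighbor pattern of a square grid of side at least $2n$, or it has $d\ge 2n$ features and a generic covariance. The conclusion can fail at order $2d$.

Second, on an infinite lattice, soundness becomes Hammersley's harness property. Suppose that each site is regressed, with nonzero coefficients, on a fixed finite symmetric generating neighborhood with more than two elements. Suppose also that the residuals are nondegenerate and that their standardized squares are uniformly integrable. We prove that the field is then a random harmonic function plus a random scalar multiple of an independent Gaussian field. No Markov property, stationarity or formula for conditional variances is assumed. The result is false for the nearest-neighbor chain, which is the only such neighborhood with two elements.

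## 1 Introduction

If a classifier never looks at a region of an image, can an explanation still blame that region? If neighboring regions are perturbed together, which perturbations prevent this? Does it matter whether the noise is binary, uniform, Laplace or Gaussian? For surrogate methods such as LIME [16], the answers depend on the distribution from which perturbed inputs are drawn.

Tan, Tian and Li [18] made this distribution the central design choice. Their framework, GLIME, absorbs LIME's weighting function into the sampler and allows the sampler to be arbitrary. They study binomial, Gaussian, Laplace and uniform samplers, all with independent features. They also propose building feature correlation into the sampler. This is a natural next step, since adjacent regions of an image do not vary independently. It raises the question of how much freedom remains once the explanation is required to ignore unused features.

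We call a sampler *sound* if it meets this requirement for every model. Soundness is equivalent to a classical property: the conditional mean of each feature, given all the others, is affine. Hammersley [10] studied random fields with this property under the name *harnesses*. On a line there are many non-Gaussian harnesses [4]. The characterizations of Gaussian or elliptical laws that we know of assume more, namely linear regression in every direction, a formula for conditional variances, or an independence property (see Section 5). We show that, under the conditions below, the coordinate regressions alone are enough.

Our contributions are as follows.

- **Finitely many features.** For grid and generic covariances, the finite moments of a sound sampler are elliptical. This holds up to order $\sqrt d/2$ on a square grid and up to order $d/2$ in the generic case (Theorem 3.1). It can fail at order $2d$ (Proposition 3.2).

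- **GLIME's four samplers.** For these covariances, with a grid of side at least 8 or at least 8 generic features, no sound sampler has binary or uniform marginals. Laplace marginals force the squares of all features to be correlated, however far apart the features are. Gaussian sampling is always sound (Corollary 3.3).

- **Harnesses on lattices.** Consider harnesses on $\mathbb Z^m$ with a finite symmetric generating neighborhood of more than two sites, nonzero coefficients, and nondegenerate residuals whose standardized squares are uniformly integrable. We determine all of them: they are Gaussian conditionally on the tail $\sigma$-field (Theorem 4.1). The coefficients may vary from site to site.

- **Approximate soundness.** Uniformly bounded perturbations with uniformly nondegenerate grid correlations produce false attributions whose size does not vanish as the grid grows (Corollary 4.3).

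## 2 Preliminary

### 2.1 Notations

A *sampler* is the law of a random vector $z\in\mathbb R^d$ with finite second moments and invertible covariance $\Sigma$. We center $z$ and write $K=\Sigma^{-1}$. The vector $z_{-i}$ omits coordinate $i$, and $K[A,B]$ is the submatrix with rows $A$ and columns $B$. A sampler is *elliptical* if the law of $\Sigma^{-1/2}z$ is rotation invariant.

For a covariance $C$, let
$$W_n(x_1,\dots,x_n)=\sum_{\text{pairings of }\{1,\dots,n\}}\ \prod_{\{a,b\}}C(x_a,x_b).$$
These are the moments of the centered Gaussian law with covariance $C$. Thus $W_0=1$, and $W_n=0$ for odd $n$. We take $C=\Sigma$ unless stated otherwise.

### 2.2 A brief introduction to GLIME

GLIME draws a perturbation $z$, turns it into an input, and queries the model. We write $f(z)$ for the result. It then fits a linear surrogate by least squares. Any weighting function can be absorbed into the law of $z$ [18].

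We fit an intercept, as the LIME implementation does. We study the large-sample limit, in which the usual ridge penalty disappears. The explanation is then
$$w(f)=K\,\mathbb E[z f(z)].\tag{1}$$

### 2.3 GLIME can credit features that the model never reads

A sampler is **sound** if $w_i(f)=0$ for every $i$ and every bounded measurable $f$ that does not depend on $z_i$. This is the dummy axiom for the explanation (1). The following reformulation is elementary (see Appendix B.1).

**Lemma 2.1.** *A sampler is sound if and only if*
$$\mathbb E[(Kz)_i\mid z_{-i}]=0\quad\text{for all }i,\tag{2}$$
*that is, if and only if every $\mathbb E[z_i\mid z_{-i}]$ is affine. Product samplers and elliptical samplers are sound. If (2) fails at $i$, then every vector in $\mathbb R^d$ is the explanation of some square-integrable model that does not depend on $z_i$.*

An unsound sampler can therefore assign the entire explanation to an unused feature. Drawing more samples does not help, because (1) is already the limit.

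## 3 Sound samplers with finitely many features

### 3.1 Soundness forces elliptical moments

We consider two kinds of correlation.

**(a) Grid.** The features form an $N\times N$ grid. For $x\ne y$, we have $K_{xy}\ne0$ exactly when $x$ and $y$ are horizontal or vertical neighbors. The nonzero values are arbitrary.

**(b) Generic.** $K[A,B]$ is nonsingular for all disjoint $A,B$ of equal size.

Condition (b) holds for almost every $\Sigma$. It also holds for a Gaussian correlation kernel between super-pixel centers, for almost every placement of the centers (see Appendix A.1). Our first theorem is proved in Appendix B.3.

**Theorem 3.1.** *Let $z$ be a sound sampler with finite moments of order $n$. Suppose that (a) holds with $N\ge2n$, or that (b) holds with $d\ge 2n$. Then there are numbers $\mu_k$ such that, for all $k\le n$ and all features $x_1,\dots,x_k$,*
$$\mathbb E[z_{x_1}\cdots z_{x_k}]=\mu_k\,W_k(x_1,\dots,x_k).$$
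*Equivalently, $z$ has the same moments up to order $n$ as the elliptical sampler $z^\circ=\Sigma^{1/2}O\Sigma^{-1/2}z$, where $O$ is an independent Haar orthogonal matrix.*

The theorem assumes nothing about the marginals, the support or conditional independence. Its proof uses two mechanisms.

**Transport of variance.** If $K_{xy}\neq0$, the standardized residuals at $x$ and $y$ have the same conditional variance given the remaining features. Conditional variance is therefore constant along any path that avoids the conditioning set. This determines the moments of features that are well separated.

**Unique continuation.** The regression equation at a site can be solved for one of its neighbors. Repeating this operation expresses any moment, including one with repeated features, through moments of well-separated features.

On a line, one conditioned site blocks every path, so the first mechanism fails. On a grid, paths can go around it.

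Some bound on the order of the moments is necessary (see Appendix B.4).

**Proposition 3.2.** *For every $d\ge2$ and every positive definite $\Sigma$, there is a sound sampler with covariance $\Sigma$, a smooth positive density and finite moments of all orders, whose moments of order $2d$ are not those of any elliptical law.*

Thus the order $d/2$ in case (b) is optimal up to a constant factor.

### 3.2 Consequences for the choice of sampler

Fourth moments already separate the samplers of [18] (see Appendix B.4).

**Corollary 3.3.** *Let $z$ be a sound sampler with finite fourth moments, scaled to have unit variances. Suppose that (a) holds with $N\ge8$, or that (b) holds with $d\ge8$. Then all features have zero skewness and the same kurtosis $\kappa\ge 3d/(d+2)$, and*
$$\operatorname{Cov}(z_i^2,z_j^2)=\tfrac{\kappa}{3}\,(1+2\Sigma_{ij}^2)-1\qquad(i\neq j).$$
*In particular, no feature is two-valued or uniform on an interval. If one feature is Laplace, then $\operatorname{Corr}(z_i^2,z_j^2)\ge1/5$ for all $i\ne j$.*

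*More generally, if the hypotheses of Theorem 3.1 hold with $n=2s$, then every feature takes more than $s$ values.*

For these covariances, GLIME-Binomial and GLIME-Uniform have no sound correlated version. GLIME-Laplace has one, the elliptical Laplace law, but every sound version couples the magnitudes of all features. GLIME-Gauss is sound with every covariance.

## 4 Sound samplers on an infinite lattice

### 4.1 Harnesses are conditionally Gaussian

With infinitely many features we can determine the law itself. Let $\mathcal N\subset\mathbb Z^m\setminus\{0\}$ be a finite symmetric set that generates $\mathbb Z^m$. A centered square-integrable field $X=(X_x)_{x\in\mathbb Z^m}$ is a **harness with neighborhood $\mathcal N$** if
$$\mathbb E[X_x\mid X_{-x}]=\sum_{v\in\mathcal N}b_{x,x+v}X_{x+v},\qquad\text{with every }b_{x,x+v}\ne0 .$$
This is condition (2) for a sampler with local partial correlations.

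Let $e_x=X_x-\mathbb E[X_x\mid X_{-x}]$ and $\tau_x=\mathbb Ee_x^2$. When all $\tau_x>0$, define $K_{xx}=1/\tau_x$ and $K_{x,x+v}=-b_{x,x+v}/\tau_x$ for $v\in\mathcal N$, and set the other entries to zero. Let $\mathcal T$ be the tail $\sigma$-field of $X$. The main theorem is proved in Appendix B.5.

**Theorem 4.1.** *Let $X$ be a harness with neighborhood $\mathcal N$, where $|\mathcal N|>2$. Suppose that all $\tau_x>0$ and that the family $\{e_x^2/\tau_x\}$ is uniformly integrable.*

*Then $K$ is symmetric, and $G=\lim_{B\uparrow\mathbb Z^m}K[B,B]^{-1}$ exists entrywise along boxes. There are a $\mathcal T$-measurable field $h$ with $Kh=0$ and a $\mathcal T$-measurable scalar $R\ge0$ with $\mathbb ER=1$ such that, given $\mathcal T$, the field $X$ is Gaussian with mean $h$ and covariance $RG$. In particular,*
$$X\overset{d}{=}h+\sqrt R\;\Gamma,\tag{3}$$
*where $\Gamma$ is a centered Gaussian field with covariance $G$, independent of $(h,R)$.*

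*Conversely, for this $K$, every centered square-integrable field of the form (3), with $Kh=0$ and $\mathbb ER=1$, satisfies the hypotheses.*

The theorem covers the nearest-neighbor lattice in every dimension $m\ge2$. It also covers diagonal and longer-range neighborhoods, including those on the line. Uniform integrability holds if the residuals have bounded kurtosis. It is automatic for stationary fields, which gives the following statement (see Appendix B.6).

**Corollary 4.2.** *Let $X$ be a stationary ergodic harness with $|\mathcal N|>2$ and coefficients $b_{x,x+v}=b_v$. If $1-\sum_v b_ve^{i\theta\cdot v}\neq0$ for all $\theta\in\mathbb R^m$, then $X$ is Gaussian.*

The condition $|\mathcal N|>2$ is exact. The only excluded case is $m=1$ with $\mathcal N=\{\pm1\}$. There, the symmetric Markov chain on $\{\pm1\}$ with correlation $0<\rho<1$ is a non-Gaussian harness, with $b_{\pm1}=\rho/(1+\rho^2)$.

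### 4.2 Bounded perturbations are not approximately sound

Theorem 4.1 also constrains large finite samplers that are only nearly sound (see Appendix B.6).

**Corollary 4.3.** *For all $L,\varepsilon>0$ there are $c>0$ and $N_0$ with the following property. Let $z$ satisfy (a) with $N\ge N_0$. Suppose that $|z_x|\le L$ for all $x$ and that every nonzero entry of $K$ has modulus in $[\varepsilon,1/\varepsilon]$. Then there are a feature $x$ and a model $f:\mathbb R^d\to[-1,1]$, not depending on $z_x$, with $|w_x(f)|\ge c$.*

The constant $c$ does not depend on the size of the grid. It comes from a compactness argument and is not explicit.

## 5 Related work

**Unused features in surrogate explanations.** Garreau and von Luxburg [8] prove that Tabular LIME, which samples features independently, ignores unused features. Tsai, Yeh and Ravikumar [19] establish the dummy axiom for product weights on binary masks, and characterize surrogate methods under an additional symmetry axiom. The role of linear conditional means in regression with a misspecified model goes back at least to Li and Duan [15]. Lemma 2.1 is a form of that observation.

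**Harnesses.** After Hammersley [10], Williams [20] and Kingman [14] studied which regression coefficients admit a harness. The splitting into a harmonic part and a part governed by a Green's function, used in Step 2 of Appendix B.5, belongs to the classical second-order theory; see also [9, Chapter 13]. Bryc [4] found non-Gaussian stationary harnesses on the line. For binary variables with constant coefficients, a special case of our obstruction is known: the linear Glauber model on the square lattice is irreversible [12].

**Characterizations of Gaussian and elliptical laws.** Eaton [7] and Hardin [11] obtain ellipticity from linear regressions among arbitrary linear combinations of the variables. We use only the regression of each coordinate on the other coordinates. Bryc and Plucińska [5] characterize Gaussian sequences by linear regressions together with constant conditional variances. We derive the variance identities that we need from the regressions. The tail estimate in Lemma B.3 is of a type found in [3].

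The continuum Gaussian free field has been characterized through a domain Markov property, which includes independence, together with invariance assumptions [1, 2]. Our approach was suggested by the Jost–Schroer theorem [17], by which a quantum field with the two-point function of a free field is free. The linear conditions on moments in Appendix B.2 are of the kind that defines quasi-invariant polynomials [6]. We use neither theory in the proofs.

## 6 Conclusion

For grid and generic covariances, requiring GLIME to ignore unused features forces the sampler's finite moments to be elliptical, up to an order that grows with the number of features. On an infinite lattice, under the hypotheses of Theorem 4.1, it forces a Gaussian law up to a harmonic shift and one global scale. This gives a reason to prefer Gaussian noise, or its scale mixtures, when correlations are added to GLIME.

Two questions remain open here. We do not know whether uniform integrability can be dropped from Theorem 4.1. On the $N\times N$ grid, we locate the first order at which ellipticity can fail only between $N/2$ and $2N^2$.

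## A More discussions

### A.1 Covariances that satisfy condition (b)

By Jacobi's identity, each minor of $K$ equals, up to sign, a minor of $\Sigma$ divided by $\det\Sigma$. It therefore suffices that all minors of $\Sigma$ be nonzero.

Take $\Sigma_{ij}=\exp(-\|c_i-c_j\|^2/s^2)$ with centers $c_i\in\mathbb R^2$. For distinct collinear centers, listed in order, all minors are positive, by strict total positivity of the Gaussian kernel [13]. Each minor is real analytic in the centers, so all minors are nonzero for almost every placement. Each minor is also a nonzero polynomial in the entries of $\Sigma$, so (b) holds for almost every $\Sigma$.

### A.2 Some condition on the covariance is needed

Product samplers and the two-state chain are sound but not elliptical. The same is true of masks that are i.i.d. Bernoulli($p$) given $p\sim\mathrm{Beta}(\alpha,\beta)$. Before centering, their conditional means are $(\alpha+\sum_{j\ne i}z_j)/(\alpha+\beta+d-1)$. In this example the off-diagonal $2\times2$ minors of $K$ vanish, so (b) fails.

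## B Proofs

### B.1 Proof of Lemma 2.1

By (1), $w_i(f)=\mathbb E[(Kz)_if]$. Hence soundness is equivalent to (2). The variable $(Kz)_i/K_{ii}$ is the residual of the best linear predictor of $z_i$ from $z_{-i}$. So (2) says that this predictor is the conditional mean.

Product samplers clearly satisfy (2). For an elliptical sampler, consider the linear map that replaces $z_i$ by $z_i-2(Kz)_i/K_{ii}$. It preserves $z^\top Kz$, and hence preserves the law. It fixes $z_{-i}$ and changes the sign of $(Kz)_i$. This gives (2).

If (2) fails at $i$, choose a bounded $f_0(z_{-i})$ with $w_i(f_0)\neq0$. The explanation of the model $z_j$ is the $j$-th basis vector. Linear combinations of $f_0$ and the $z_j$ with $j\ne i$ therefore produce every explanation. ∎

### B.2 Harness forms and unique continuation

Let $K$ be a symmetric matrix with finitely many nonzero entries in each row. A *form of order $n$* is a symmetric function $M$ of $n$ sites. For a tuple $T$ of $n-1$ sites, write
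$$M([l],T)=\sum_kK_{lk}M(k,T).$$
We use the same notation in several arguments at once. Call $M$ a **harness form** if
$$M([l],T)=0\quad\text{whenever $l$ is not an entry of $T$.}\tag{4}$$
A form of order 0 is a number, and counts as a harness form. By (2), the moments of a sound sampler are harness forms.

Suppose $KC=I$. Write $T=(t_1,\dots,t_{n-1})$, and let $T\setminus j$ omit the $j$-th entry. For $n\ge2$ the Gaussian moments satisfy
$$W_n(x,T)=\sum_jC(x,t_j)\,W_{n-2}(T\setminus j),\qquad W_n([l],T)=\sum_{j:\,t_j=l}W_{n-2}(T\setminus j).\tag{5}$$
So $W_n$ is a harness form.

Besides (a) and (b), we consider a third setting.

**(c) Lattice.** The sites are $\mathbb Z^m$, and for $x\neq y$ we have $K_{xy}\ne0$ exactly when $y-x\in\mathcal N$.

In setting (c), call a tuple *sparse* if $x_i-x_j\notin\mathcal N\cup(\mathcal N+\mathcal N)$ for all $i\ne j$. Its entries are then distinct, because $0\in\mathcal N+\mathcal N$. Fix a linear map $\ell:\mathbb Z^m\to\mathbb Z$ that is injective on $\mathcal N\cup\{0\}$. Let $v^*$ be its maximizer on $\mathcal N$, and put $D=\ell(v^*)\ge1$.

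**Lemma B.1.** *A harness form $M$ of order $n$ is identically zero in each of the following cases.*

- *Setting (a), with $N\ge2n$: $M$ vanishes on tuples whose entries lie in distinct rows.*
- *Setting (b), with $d\ge2n$: $M$ vanishes on tuples with distinct entries.*
- *Setting (c): $M$ vanishes on sparse tuples.*

*Proof.* **Setting (a).** Order a tuple so that its row numbers satisfy $r_1\le\dots\le r_n$. We induct on
$$\Phi=\sum_j\operatorname{dist}\big(r_j,\{2j-1,2j\}\big).$$
If $\Phi=0$, the rows are distinct and $M$ vanishes.

Suppose that $r_j>2j$ for some $j$, and take the least such $j$. All earlier entries lie in rows at most $2j-2$, so row $r_j-1$ contains no entry. Apply (4) to the $j$-th argument, with $l$ the neighbor of $x_j$ in that row. Since $K_{lx_j}\neq0$, this expresses $M(x_1,\dots,x_n)$ through tuples in which $x_j$ has moved to row $r_j-1$ or $r_j-2$. These rows are at least $2j-1$. The new tuples are therefore still ordered, and they have smaller $\Phi$.

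Otherwise, take the largest $j$ with $r_j<2j-1$. All later entries lie in rows at least $2j+1$. Use the neighbor of $x_j$ in row $r_j+1$ in the same way. The new rows are at most $2j\le N$, and $\Phi$ again decreases.

**Setting (b).** We use downward induction on the number $s$ of distinct entries. Let $(x,T)$ have $s<n$ distinct entries, with $x$ repeated in $T$. Let $S$ be the set of entries of $T$, so that $|S|=s$, and put $u(k)=M(k,T)$.

By induction, $u=0$ off $S$. Choose a set $A$ of size $s$ disjoint from $S$. By (4), $K[A,S]\,u_S=0$. Hence $u=0$, and in particular $M(x,T)=0$.

**Setting (c).** Suppose that $l=x+v^*$ is not an entry of $T$. Then (4) expresses $M(x,T)$ through finitely many values $M(x',T)$ with
$$\ell(x)<\ell(x')\le\ell(x)+2D.$$

Order a given tuple by increasing $\ell$. Choose an integer $c_1$ above all its $\ell$-values, and put $c_j=c_1+4D(j-1)$. For $j=n,n-1,\dots,1$ in turn, apply the operation above to the $j$-th entry until its $\ell$-value is at least $c_j$. This takes finitely many steps, and the value ends in $[c_j,c_j+2D)$.

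At each step, $\ell(l)$ exceeds the $\ell$-values of entries $1,\dots,j-1$. It is also less than $c_j+D$, and hence less than the $\ell$-values of entries $j+1,\dots,n$. So every step is allowed. In each final tuple, any two $\ell$-values differ by more than $2D$, so the tuple is sparse. ∎

### B.3 Proof of Theorem 3.1

**Lemma B.2.** *In setting (a) with $N\ge2n$, or setting (b) with $d\ge2n$, every harness form of order $n$ is a multiple of $W_n$.*

*Proof.* We induct on $n$. The case $n=0$ is trivial. For $n=1$, (4) reads $KM=0$, so $M=0$. Now let $n\ge2$.

**Transport.** For a tuple $T$ of $n-2$ sites and $y\notin T$, put $q_y(T)=M([y],y,T)$. Let $y,y'\notin T$ be distinct. Expand either bracket of $M([y],[y'],T)$ and apply (4) to the other. This gives
$$M([y],[y'],T)=K_{yy'}\,q_y(T)=K_{yy'}\,q_{y'}(T).\tag{6}$$
So $q_y(T)=q_{y'}(T)$ whenever $K_{yy'}\ne0$.

In setting (b), all off-diagonal entries of $K$ are nonzero. Hence $q_y(T)$ has a common value $Q(T)$ for all $y\notin T$.

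In setting (a), some row and some column contain no entry of $T$. That column connects all the rows that avoid $T$. Hence $q_y(T)$ has a common value $Q(T)$ for all $y$ in those rows.

In both settings, $Q$ is a form of order $n-2$ that depends linearly on $M$. By (5), the form $M=W_n$ gives $Q=W_{n-2}$.

**$Q$ is a harness form.** There is nothing to check for $n=2$. For $n\ge3$, let $T'$ be a tuple of $n-3$ sites and let $l\notin T'$.

In setting (a), choose $y$ in a row that avoids $T'$ and is at distance at least two from the row of $l$. At most $n<N$ rows are excluded. This $y$ can be used to evaluate $Q(k,T')$ for every $k$ with $K_{lk}\ne0$. Therefore
$$Q([l],T')=M([y],y,[l],T')=\sum_kK_{yk}\,M([l],k,y,T')=0,$$
where the last equality follows from (4) and $K_{yl}=0$.

In setting (b), take any $y\notin T'$ with $y\ne l$. For $k\ne y$ we have $Q(k,T')=q_y(k,T')$. Hence
$$Q([l],T')=M([y],y,[l],T')-K_{ly}M([y],y,y,T')+K_{ly}Q(y,T').$$
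Expanding $[y]$ in the first term and using (4) gives $K_{yl}\,q_l(y,T')=K_{ly}Q(y,T')$. Thus
$$Q([l],T')=K_{ly}\theta_y,\qquad\text{where }\theta_y=2Q(y,T')-M([y],y,y,T').$$
The number $\theta_y$ does not depend on $l$. Since $d\ge n+1$, we can choose $l',y,y'$ so that $l,l',y,y'$ are four distinct sites outside $T'$. Then
$$K_{ly}\theta_y=K_{ly'}\theta_{y'}\quad\text{and}\quad K_{l'y}\theta_y=K_{l'y'}\theta_{y'}.$$
The matrix $K[\{l,l'\},\{y,y'\}]$ is nonsingular, so $\theta_y=0$. Hence $Q([l],T')=0$.

**Conclusion.** By induction, $Q=\mu W_{n-2}$ for some $\mu$. After subtracting $\mu W_n$ from $M$, we may assume that $Q=0$.

Let $(x,T)$ be a tuple with entries in distinct rows in setting (a), or with distinct entries in setting (b). Using $\Sigma K=I$ and (4),
$$M(x,T)=\sum_l\Sigma_{xl}M([l],T)=\sum_j\Sigma_{xt_j}\,q_{t_j}(T\setminus j)=\sum_j\Sigma_{xt_j}\,Q(T\setminus j)=0.$$
Lemma B.1 now gives $M=0$. ∎

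Applying Lemma B.2 to the moments of $z$ of each order $k\le n$ proves the first assertion of Theorem 3.1.

The moments of $z^\circ$ are also multiples of $W_k$, because $z^\circ$ and the Gaussian law differ only in their radial parts. For $k=2r$, the multiple is determined by
$$\mathbb E(z^\top Kz)^r=\mu_{2r}\,d(d+2)\cdots(d+2r-2).\tag{7}$$
The left side is the same for $z$ and $z^\circ$. This proves the equivalent form of the theorem. ∎

### B.4 Proof of Proposition 3.2 and Corollary 3.3

*Proof of Proposition 3.2.* Let $\gamma$ be the density of $N(0,\Sigma)$, and let $g$ be smooth and compactly supported with $\int g=1$. For small $\eta>0$,
$$p=\gamma+\eta\,\partial_1^2\cdots\partial_d^2\,g$$
is a positive probability density.

Integration by parts shows that the added term changes the integral of a monomial only if every exponent is at least 2. So $p$ has mean zero and covariance $\Sigma$.

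The function $(Kz)_i$ is affine in $z_i$. Two integrations by parts in $z_i$ therefore give $\int(Kz)_i\,(p-\gamma)\,dz_i=0$. Since $\gamma$ satisfies (2), so does $p$.

Finally, $\mathbb Ez_1^{2d}$ has its Gaussian value, while $\mathbb E\prod_i z_i^2$ exceeds its Gaussian value by $2^d\eta$. So the moments of order $2d$ are not a multiple of $W_{2d}$. ∎

*Proof of Corollary 3.3.* Apply Theorem 3.1 with $n=4$. The third moments vanish, $\mathbb Ez_i^4=3\mu_4=\kappa$, and $\mathbb Ez_i^2z_j^2=\mu_4(1+2\Sigma_{ij}^2)$.

By (7) and Jensen's inequality, $\mu_4\,d(d+2)\ge d^2$. Hence $\kappa\ge3d/(d+2)\ge2.4$.

A two-valued variable with zero skewness has kurtosis 1, and a uniform variable has kurtosis 1.8. Both are excluded. A Laplace variable has kurtosis 6. This gives $\operatorname{Cov}(z_i^2,z_j^2)\ge1$ and $\operatorname{Var}(z_i^2)=5$ for all $i\neq j$.

If $z_i$ takes at most $s$ values, some nonzero polynomial $p$ of degree at most $s$ has $\mathbb Ep(z_i)^2=0$. Theorem 3.1 with $n=2s$ gives $\mathbb Ep(z_i^\circ)^2=0$. This is impossible, because $z_i^\circ$ has no atoms on the event $\{z\ne0\}$. ∎

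### B.5 Proof of Theorem 4.1

We first record a tail estimate, in the spirit of [3].

**Lemma B.3.** *Let $0<|\rho|<1$. If $\mathbb E[(U-\rho U')^2\mid U']\le A$ and $\mathbb E[(U'-\rho U)^2\mid U]\le A$, then $U$ and $U'$ have finite moments of all orders.*

*Proof.* Put $\delta=\frac12\min(|\rho|,1-\rho^2)$ and $H(t)=\mathbb P(|U|>t)+\mathbb P(|U'|>t)$. Note that
$$(U-\rho U')+\rho(U'-\rho U)=(1-\rho^2)U.$$
On the event $\{|U|>t\}$, one of two things happens. Either $|U'-\rho U|\ge\delta t$, or both $|U'|>\delta t$ and $|U-\rho U'|>\delta t$. The conditional Chebyshev inequality therefore gives
$$\mathbb P(|U|>t)\le A(\delta t)^{-2}H(\delta t).$$
The same bound holds for $U'$. So $H(t)\le2A(\delta t)^{-2}H(\delta t)$. Iterating gives $H(t)=O(t^{-2k})$ for every $k$. ∎

Write $\xi_x=(KX)_x=e_x/\tau_x$ and $V_x=e_x^2/\tau_x=\xi_x^2/K_{xx}$.

**Step 1: transport of variance.** We have $\mathbb E[\xi_x\mid X_{-x}]=0$ and $\mathbb E[\xi_xX_y]=\mathbf 1_{x=y}$. Hence $\mathbb E[\xi_x\xi_y]=K_{yx}$, so $K$ is symmetric.

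Both $\xi_y-K_{yx}X_x$ and $\xi_x-K_{xx}X_x$ are functions of $X_{-x}$. Therefore
$$\mathbb E[\xi_xX_x\mid X_{-x}]=\mathbb E[V_x\mid X_{-x}],\qquad \mathbb E[\xi_x\xi_y\mid X_{-x}]=K_{xy}\,\mathbb E[V_x\mid X_{-x}].$$
Consequently, for every $\sigma$-field $\mathcal F\subset\sigma(X_{-x})\cap\sigma(X_{-y})$,
$$\mathbb E[\xi_x\xi_y\mid\mathcal F]=K_{xy}\,\mathbb E[V_x\mid\mathcal F]=K_{xy}\,\mathbb E[V_y\mid\mathcal F].\tag{8}$$

**Step 2: removing the harmonic part.** Let $u\neq0$ be finitely supported, and let $y$ maximize $\ell$ on its support. At $l=y+v^*$,
$$\mathbb E\Big[\xi_l\sum_xu_x\xi_x\Big]=(Ku)_l=K_{ly}u_y\ne0 .$$
Hence $u^\top Ku=\mathbb E(\sum_xu_x\xi_x)^2>0$. So $G_B=K[B,B]^{-1}$ exists for every finite $B$.

For $x\in B$, put
$$Y^B_x=\sum_{l\in B}G_B(x,l)\,\xi_l .$$
Then $X_x-Y_x^B$ is a linear function of $X_{B^c}$, and $\mathbb E[Y_x^B\mid X_{B^c}]=0$. Thus $X_x-Y_x^B=\mathbb E[X_x\mid X_{B^c}]$.

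Let $h=\mathbb E[X\mid\mathcal T]$ and $Y=X-h$. By the reverse martingale theorem, along increasing boxes,
$$Y_x^B\to Y_x\quad\text{in }L^2.\tag{9}$$
The covariance of $Y^B$ is $G_B$, so $G_B$ converges to $G=\operatorname{Cov}(Y)$.

We also have $Kh=\mathbb E[\xi\mid\mathcal T]=0$. It follows that $KY=\xi$ and $\mathbb E[\xi_lY_x]=\mathbf 1_{l=x}$. In particular, $KG=I$, and the variables $Y_x$ are linearly independent.

**Step 3: one global scale.** Join two sites when their difference lies in $\mathcal N$. This graph is connected. We claim that it remains connected after removing the set $S$ of entries of a sparse tuple.

A path that visits $s\in S$ passes through $s+u,\ s,\ s+v$ for some $u,v\in\mathcal N$. If $v\ne-u$, replace $s$ by $s+u+v$. If $v=-u$, choose $w\in\mathcal N\setminus\{\pm u\}$, and use the same detour from $s+u$ to $s+w$ and then from $s+w$ to $s+v$. This is the only place where $|\mathcal N|>2$ is used. By sparsity, the detours avoid $S$, which proves the claim.

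Let $\mathcal F_S=\sigma(X_S)\vee\mathcal T$. By (8) and the claim, $\mathbb E[V_x\mid\mathcal F_S]$ is the same for all $x\notin S$.

By uniform integrability and the Dunford–Pettis theorem, there are sites $y_k\to\infty$ such that $V_{y_k}$ converges weakly in $L^1$ to some $R\ge0$ with $\mathbb ER=1$. For each box $B$, the variable $V_{y_k}$ is $\sigma(X_{B^c})$-measurable for large $k$. Closed subspaces of $L^1$ are weakly closed, so $R$ has a $\mathcal T$-measurable version.

For bounded $\mathcal F_S$-measurable $F$ and $x\notin S$, we get $\mathbb E[V_xF]=\lim_k\mathbb E[V_{y_k}F]=\mathbb E[RF]$. That is,
$$\mathbb E[V_x\mid\mathcal F_S]=R\qquad(S\text{ sparse},\ x\notin S).\tag{10}$$

**Step 4: all conditional moments are finite.** Fix $x$. For a neighbor $l$ of $x$, the sum $\sum_kK_{lk}G(k,x)$ vanishes and contains the nonzero term $K_{lx}G(x,x)$. So $G(x,x')\ne0$ for some $x'\ne x$. The correlation $\rho$ of $Y_x$ and $Y_{x'}$ then satisfies $0<|\rho|<1$, by linear independence.

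For a box $B$ containing $x$ and $x'$, put
$$\zeta_B=Y_x^B-\frac{G_B(x,x')}{G_B(x',x')}\,Y^B_{x'}.$$
This is a linear combination of the $\xi_l$ with $l\ne x'$. By (8), and by (10) with $S=\{x'\}$,
$$\mathbb E[\zeta_B^2\mid\mathcal F_{\{x'\}}]=R\;\mathbb E\zeta_B^2 .$$

Let $U$ and $U'$ be $Y_x$ and $Y_{x'}$ scaled to unit variance. Passing to the limit with (9) gives
$$\mathbb E[(U-\rho U')^2\mid\mathcal F_{\{x'\}}]=R(1-\rho^2).$$
The same identity holds with $x$ and $x'$ exchanged. Apply Lemma B.3 under $\mathbb P(\,\cdot\mid R\le c)$, for any $c\ge1$. It shows that $Y_x\mathbf 1_{R\le c}$ has finite moments of all orders.

**Step 5: the conditional moments are Gaussian.** From now on, $W_n$ is formed with the covariance $G$. Let $g$ be bounded and $\mathcal T$-measurable, and suppose that it vanishes outside $\{R\le c\}$ for some $c$. We prove by induction on $n$ that, for all such $g$,
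$$\mathbb E[g\,Y_{x_1}\cdots Y_{x_n}]=\mathbb E[gR^{n/2}]\;W_n(x_1,\dots,x_n).\tag{11}$$
The case $n=0$ is trivial, and the case $n=1$ follows from $\mathbb E[Y\mid\mathcal T]=0$. Let $n\ge2$, and write $Y_T$ for the product of the $Y_t$ over a tuple $T$.

If $l\notin T$, then $gY_T$ is square-integrable and $\sigma(X_{-l})$-measurable. Hence $\mathbb E[\xi_l\,gY_T]=0$. Both sides of (11) are therefore harness forms. By Lemma B.1, it suffices to compare them on a sparse tuple $(x,T)$.

By (9),
$$\mathbb E[gY_xY_T]=\lim_B\sum_{l\in B}G_B(x,l)\,\mathbb E[\xi_l\,gY_T]=\sum_jG(x,t_j)\,\mathbb E[\xi_{t_j}Y_{t_j}\,gY_{T\setminus j}].$$
Since $h_t$ is $\sigma(X_{-t})$-measurable, Step 1 gives $\mathbb E[\xi_tY_t\mid X_{-t}]=\mathbb E[V_t\mid X_{-t}]$. Applying (10), with $S$ the set of entries of $T\setminus j$, we obtain
$$\mathbb E[gY_xY_T]=\sum_jG(x,t_j)\,\mathbb E[gR\,Y_{T\setminus j}].$$
The induction hypothesis applies with $gR$ in place of $g$. Together with (5), this proves (11).

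By (11), a regular conditional law of $Y$ given $\mathcal T$ almost surely has the moments of the centered Gaussian field with covariance $RG$. Gaussian laws are determined by their moments. This proves the conditional description of $X$, and hence (3).

**Step 6: the converse.** Since $KG=I$, the Gaussian variable $(K\Gamma)_x$ has variance $K_{xx}$ and is independent of $(\Gamma_{-x},h,R)$. For a field of the form (3), we have $(KX)_x=\sqrt R\,(K\Gamma)_x$. This has conditional mean zero given $X_{-x}$, and variance $K_{xx}$.

So $X$ is a harness with $\tau_x=1/K_{xx}$. Each $e_x^2/\tau_x$ is distributed as $R$ times an independent $\chi_1^2$ variable, so the family is uniformly integrable. ∎

### B.6 Proof of Corollaries 4.2 and 4.3

*Proof of Corollary 4.2.* The symbol $1-\sum_vb_ve^{i\theta\cdot v}$ has no zeros. Therefore a stationary square-integrable field $u$ satisfying $u_x=\sum_vb_vu_{x+v}$ has zero spectral measure, and so vanishes.

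If $\tau_0=0$, this shows that $X=0$. Otherwise the variables $e_x^2/\tau_x$ are identically distributed, and Theorem 4.1 applies. The field $h$ is stationary and satisfies the same equation, so $h=0$.

By (10) with $S$ empty, $R=\mathbb E[V_x\mid\mathcal T]$ for every $x$. Hence $R$ is shift invariant, and ergodicity gives $R=1$. ∎

*Proof of Corollary 4.3.* Suppose the statement fails. Then there is a sequence of admissible samplers, with $N\to\infty$, along which the supremum of $|w_x(f)|$ over all allowed $x$ and $f$ tends to zero.

Center each grid at the origin of $\mathbb Z^2$, and extend the sampler by zero. Along a subsequence, the laws converge weakly on the compact space $[-L,L]^{\mathbb Z^2}$ to the law of a centered field $X$. Along a further subsequence, the inverse covariances converge entrywise to a matrix $K$. Its diagonal and nearest-neighbor entries have modulus in $[\varepsilon,1/\varepsilon]$, and its other entries vanish.

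Let $F$ be a continuous function of finitely many coordinates other than $x$. Passing to the limit in (1) gives $\mathbb E[(KX)_xF]=0$. Hence $\mathbb E[(KX)_x\mid X_{-x}]=0$. The identity $\mathbb E[(KX)_xX_x]=1$ also passes to the limit.

So $X$ is a nearest-neighbor harness on $\mathbb Z^2$ with $\tau_x=1/K_{xx}>0$, and the variables $e_x^2/\tau_x$ are uniformly bounded. By Theorem 4.1, $X_0$ is conditionally Gaussian with positive variance on the event $\{R>0\}$, which has positive probability. This contradicts $|X_0|\le L$. ∎
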